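\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1.05in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}

\title{Learnable Nash Equilibria in Generic Finite Games:\\ A Complete Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An equilibrium is called learnable when some myopic adjustment dynamic makes it asymptotically stable. \citet{Du2026} showed that in generic symmetric two-player games these are the equilibria of index $+1$. We determine the learnable equilibria of generic finite games with any numbers of players and strategies. They are exactly the equilibria of index $+1$ that are not tipping points. At a tipping point several players randomize, each over two strategies, at most one of them has a third strategy, and their choices are locally strategic complements.
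\end{abstract}

\section{Introduction}

\citet{Myerson1997} asked which Nash equilibria can be sustained as the conventions of a society. Take two couples, players 1 and 2 and players 3 and 4. Each person chooses a or b, and collects the following reward for every other person who makes the same choice:

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & matches 1 & matches 2 & matches 3 & matches 4 \\ \hline
player 1 & -- & 3 & 1 & 1 \\ \hline
player 2 & 3 & -- & 1 & 1 \\ \hline
player 3 & 1 & 1 & -- & 3 \\ \hline
player 4 & 1 & 1 & 3 & -- \\ \hline
\end{tabular}
\end{center}

The equilibria in which everybody picks the same letter are natural conventions. The equilibrium in which everybody tosses a fair coin is not: once all four lean toward a, nobody has a reason to lean back. \citet{Hofbauer2003} turned such reasoning into a definition. He called an equilibrium \emph{learnable} if it is asymptotically stable under at least one of the myopic adjustment dynamics of \citet{Swinkels1993}, in which no player ever adjusts in a direction that lowers her current payoff.

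By a theorem of \citet{DR2003}, a learnable equilibrium of a generic game has index $+1$. \citet{Hofbauer2003} announced the converse for generic two-player games without publishing a proof. \citet{Du2026}, the work closest to ours, proved it for generic symmetric two-player games played within one population. For a static notion of sustainability, index $+1$ is the exact condition in all generic finite games \citep{vSvS2008,GLP2023}. The couples show that learnability is different. Their coin-tossing equilibrium has index $+1$ and is not learnable, and both facts survive every small change in payoffs.

We prove that in generic games this example displays the only obstruction other than the index. For any numbers of players and strategies, an equilibrium of a generic game is learnable if and only if it has index $+1$ and is not a \emph{tipping point}, a condition that is checked by counting strategies and inspecting the signs of one matrix. In particular, the characterization covers games with many two-strategy players, where the index alone gives the wrong answer.

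Du's dynamic is linear, and linear dynamics cannot work once each player must adjust myopically on her own. Our proof finds two or three players whose adjustments can cycle. Their cycles repeatedly reverse the incentives of everybody else, while one further coordinate serves as a clock. We borrow control Lyapunov functions from \citet{Artstein1983}, the modification of a flow inside thin boxes from \citet{Wilson1966}, and the generation of Lie brackets by fast oscillations from \citet{KJ1987}. The clock plays the role that time plays in the periodic feedback of \citet{Coron1992}. As in \citet{Du2026}, the dynamics are tailored to the game and stability is local.

\section{Model and result}\label{sec:model}

There are $N$ players, and player $i$ has $n_i\geq 2$ pure strategies. Let $\Delta$ be the set of mixed strategy profiles $x=(x_1,\ldots,x_N)$, and $T$ its tangent space. Player $i$'s expected payoff $A_i(x)$ is extended linearly in each $x_j$. A statement holds for a \emph{generic} game if, given $n_1,\ldots,n_N$, it fails only on a set of payoffs of Lebesgue measure zero.

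A \emph{myopic adjustment dynamic} is an equation $\dot x=f(x)$, with $f:\Delta\to T$, such that
\begin{enumerate}
\item[(i)] $f$ is Lipschitz, and $f_{is}(x)\geq0$ whenever $x_{is}=0$;
\item[(ii)] $A_i(f_i(x),x_{-i})\geq0$ for every player $i$ and every $x$;
\item[(iii)] $f$ vanishes at every Nash equilibrium.
\end{enumerate}
This is the definition in \citet{Du2026}, with one population for each player in place of a single population. We call the dynamic \emph{strict} if the inequality in (ii) is strict whenever $x_i$ is not a best reply to $x_{-i}$. A Nash equilibrium is \emph{learnable} if it is asymptotically stable (Lyapunov stable and locally attracting) under some myopic adjustment dynamic.

A generic game has finitely many equilibria, and all of them are regular \citep{Harsanyi1973}. In particular they are quasi-strict: every unused strategy is an inferior reply. Each has index $+1$ or $-1$, given by formula \eqref{eq:index} below, and the indices add up to $+1$ \citep{Ritzberger1994}.

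We call an equilibrium $\hat x$ a \emph{tipping point} if
\begin{enumerate}
\item[(T1)] at least two players randomize, and each randomizing player uses exactly two strategies;
\item[(T2)] at most one randomizing player has a third strategy available;
\item[(T3)] the two strategies that each of them uses can be labeled high and low so that, for all randomizing $i\neq j$, the gain of $i$ from high over low has a positive derivative at $\hat x$ as $j$ shifts probability from low to high.
\end{enumerate}

\begin{theorem}\label{thm:main}
In a generic finite game, a Nash equilibrium is learnable if and only if it has index $+1$ and is not a tipping point. Moreover, a single strict $C^\infty$ myopic adjustment dynamic makes all learnable equilibria of the game asymptotically stable.
\end{theorem}

Thus, generically, index $+1$ suffices as soon as one player mixes over three or more strategies, however many two-strategy players there are.

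The coin-tossing equilibrium of the couples is a tipping point. Now change player 1's reward for matching player 3 from $1$ to $-1$. Alternatively, give two of the players a strictly dominated third strategy. Either change keeps the index at $+1$, but violates (T3) or (T2). By Theorem \ref{thm:main}, the corresponding equilibrium is learnable in almost every game near either modified game.

\begin{corollary}\label{cor:formats}
If $N\leq3$, or if at most two players have exactly two strategies, then in a generic game the learnable equilibria are those of index $+1$, and at least one exists. For all other $(n_1,\ldots,n_N)$, a nonempty open set of games has an equilibrium of index $+1$ that is not learnable.
\end{corollary}

\section{A reformulation}\label{sec:reformulation}

Fix a regular equilibrium $\hat x$. If player $i$ uses $d_i+1$ strategies, choose a basis of the $d_i$-dimensional space of zero-sum vectors on her support. Number all these vectors $v^1,\ldots,v^d$, where $d=\sum_i d_i$. For an unused strategy $s$, let $\ell_s>0$ be its owner's loss from playing it against $\hat x$. Near $\hat x$ we use the coordinates $y\in\R^d$ and $w_s\geq0$ defined by
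\[
x_i=\hat x_i+\sum_k y_kv^k+\sum_s w_s\,\frac{s-\hat x_i}{\ell_s},
\]
where $k$ and $s$ range over those that belong to player $i$. For these put $z_k=\partial A_i/\partial y_k$ and $\gamma_s=-\partial A_i/\partial w_s$. Both depend only on $x_{-i}$. Condition (ii) for player $i$ becomes
\begin{equation}\label{eq:myopic}
\sum_k z_k\dot y_k\geq\sum_s\gamma_s\dot w_s .
\end{equation}
We have $\gamma_s=1+O(|y|+|w|)$ and
\[
z=By+O(|y|^2+|w|),
\]
where $B_{kl}=0$ if $k$ and $l$ belong to the same player. Regularity makes $B$ invertible, and
\begin{equation}\label{eq:index}
\operatorname{index}(\hat x)=\sign\det(-B),
\end{equation}
which is $+1$ if $d=0$. Under (T1), condition (T3) says that the signs of the $v^k$ can be chosen to make all off-diagonal entries of $B$ positive.

We write $EV$ for the derivative of a function $V$ along a vector field $E$, and a prime for the transpose. The letters $c$ and $C$ denote positive constants that may change from line to line. Say that $\hat x$ is \emph{smoothly learnable} if it is asymptotically stable under a strict $C^\infty$ myopic adjustment dynamic defined on a neighborhood of $\hat x$.

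Let $X$ be a face of $\Delta$ obtained by setting some of the $w_s$ to zero, and call these the excluded coordinates. A \emph{move} is a smooth vector field on a neighborhood of $\hat x$ in $\Delta$ that satisfies (i) and (ii) and leaves the excluded coordinates unchanged.

\begin{lemma}\label{lem:moves}
Let $V$ be continuous on a neighborhood of $\hat x$ in $X$, zero at $\hat x$, and positive and $C^1$ elsewhere. Suppose that there are finitely many moves $E_k$ with $\min_k E_kV<0$ at every point of this neighborhood other than $\hat x$. Then $\hat x$ is smoothly learnable.
\end{lemma}

\begin{proof}
Let $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ otherwise. The following variant of the Brown--von Neumann--Nash dynamic is smooth and strict:
\begin{equation}\label{eq:bnn}
f^0_i(x)=\sum_s\psi\big(A_i(s,x_{-i})-A_i(x)\big)\,(s-x_i).
\end{equation}
Near $\hat x$ it is tangent to $X$ and increases no $w_s$.

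A partition of unity gives smooth $c_k\geq0$ on the punctured neighborhood in $X$ such that $(f^0+\sum_k c_kE_k)V<0$. Choose a smooth $\lambda$, positive except at $\hat x$, that vanishes so fast at $\hat x$ that each $\lambda c_k$ extends smoothly by zero. (Add up a compactly supported partition of unity with rapidly decreasing weights.) Extend $V$, $\lambda$ and $c_k$ so that they do not depend on the excluded coordinates, and let $\omega$ be the sum of those coordinates. Then
\[
f=(\lambda+\omega)f^0+\sum_k\lambda c_kE_k-\sum_{s\text{ excluded}}w_s\frac{\partial}{\partial w_s}
\]
is a smooth strict myopic adjustment dynamic near $\hat x$, with $\dot\omega\leq-\omega$.

For small $0<a_1<a_2$, the derivative $fV$ is negative and bounded away from zero on $\{a_1\leq V\leq a_2\}$ when $\omega=0$, and hence when $\omega$ is small enough. So $\hat x$ has arbitrarily small forward invariant neighborhoods $\{V\leq a_2,\ \omega\leq\omega_0\}$. Within them $\omega\to0$, and then $V\to0$.
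\end{proof}

In most cases we only need the matrix $B$. A vector field $F$ on $\R^d$ is \emph{myopic} for $B$ if $F_k(y)(By)_k\geq0$ for every $k$ and $y$. A \emph{stabilizer} of $B$ is a Lipschitz myopic field under which $0$ is globally asymptotically stable, and such that $F(\Lambda y)=\Lambda F(y)$ for some $\Lambda\in\{2,4,8,\ldots\}$. A stabilizer is never linear: it would equal $MBy$ with $M$ diagonal, and $MB$ has trace zero.

\begin{lemma}\label{lem:stabilizer}
Let $F$ be a stabilizer of $B$. There is a Lipschitz function $r$, positive and smooth away from $0$, with $r(\Lambda y)=\Lambda r(y)$ and $Fr\leq-cr$. Consequently $\hat x$ is smoothly learnable.
\end{lemma}

\begin{proof}
Let $\phi_t$ be the flow of $F$. By compactness and scaling, there is a $\tau$ with $|\phi_\tau(y)|\leq|y|/2$ for all $y$. The function $r_0(y)=\int_0^\tau|\phi_t(y)|\,dt$ is Lipschitz, scales as required, and has $Fr_0\leq-|y|/2$ almost everywhere. Let $r(y)$ be the average of $r_0(y+\delta|y|u)$ over a smooth density on $|u|<1$. Since $F$ and $r_0$ are Lipschitz, $Fr\leq-|y|/2+O(\delta|y|)$, so a small $\delta$ will do.

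By continuity $F_k=0$ wherever $(By)_k=0$. Hence $\min_k (By)_k\,\partial r/\partial y_k$ is negative for $y\neq0$, and by scaling it is at most $-c|y|$. On the face $w=0$, replacing $By$ by $z$ changes this by $O(|y|^2)$. Apply Lemma \ref{lem:moves} with $V=r$ and the moves $z_k\,\partial/\partial y_k$.
\end{proof}

We also use the pole-shifting theorem \citep[Chapter 5]{Sontag1998}. Call a vector $e$ \emph{cyclic} for a square matrix $M$ if $e,Me,M^2e,\ldots$ span the space. In that case there is a vector $l$ such that $M+el'$ is Hurwitz, meaning that all its eigenvalues have negative real parts.

\section{Proof of Theorem \ref{thm:main}}

Section \ref{sec:tipping} proves necessity. For sufficiency, Section \ref{sec:engines} treats two small cases, and Section \ref{sec:clock} uses them to stabilize large games. Section \ref{sec:unused} treats the equilibria that satisfy (T1) and (T3) but not (T2). Section \ref{sec:general} shows that generically nothing else remains.

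\subsection{Tipping points}\label{sec:tipping}

\citet{DR2003} show that the index of an asymptotically stable component of equilibria equals its Euler characteristic. So a learnable regular equilibrium has index $+1$. It remains to show that a regular tipping point $\hat x$ is not learnable.

Number the randomizing players $1,\ldots,d$ so that only player 1 may have unused strategies. Choose signs so that $B_{ij}>0$ for $i\neq j$. Take any myopic adjustment dynamic and a small neighborhood of $\hat x$. If a player who is pure at $\hat x$ has all her $w_s=0$, then (i) and \eqref{eq:myopic} force her to stand still. We start these players at their equilibrium strategies, where they remain by uniqueness of solutions.

Now $z_1$ and player 1's $\gamma_s$ depend only on $y_2,\ldots,y_d$, and $z_1>0$ when these are positive. Consider the region
\[
y_2,\ldots,y_d>0,\qquad p:=y_1-\sum_s w_s\frac{\gamma_s}{z_1}>0 .
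\]
There $y_1>0$ and $|w|\leq Cz_1y_1$. Since $z_1$ is small, $z_j\geq cy_1-C|w|>0$ for $j\geq2$, and so $\dot y_j\geq0$. Also $\gamma_s/z_1$ is decreasing in each $y_j$, again because $z_1$ is small and $\partial z_1/\partial y_j\geq c$. By \eqref{eq:myopic},
\[
\dot p=\frac{z_1\dot y_1-\sum_s\gamma_s\dot w_s}{z_1}-\sum_s w_s\frac{d}{dt}\frac{\gamma_s}{z_1}\geq0 .
\]
Thus a trajectory from $y=(\epsilon,\ldots,\epsilon)$, $w=0$ keeps $p,y_2,\ldots,y_d\geq\epsilon$ for as long as it stays in the neighborhood. So $\hat x$ is not asymptotically stable.

\subsection{The $d=2$ and $d=3$ cases}\label{sec:engines}

We call a matrix $P$ with zero diagonal an \emph{engine} if either
\begin{enumerate}
\item[(E2)] $P$ is 2-by-2 and $P_{12}P_{21}<0$, as in matching pennies; or
\item[(E3)] $P$ is 3-by-3, $P_{ij}P_{ji}>0$ for all $i\neq j$, and the products $P_{12}P_{23}P_{31}$ and $P_{21}P_{32}P_{13}$ are negative and unequal.
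\end{enumerate}
In both cases $\det(-P)>0$. We use the coordinates $\xi=Py$. In them, nonnegative combinations of the fields $\xi_iPe_i$ are myopic, where $e_i$ is the $i$-th unit vector.

\begin{lemma}\label{lem:engine}
An engine has a stabilizer $F^0$ with the following property. Each of the two rays spanned by $\pm Pe_1$ contains a point on whose forward orbit every nonzero linear function takes both signs. In case (E2), every nonzero point has such an orbit.
\end{lemma}

\begin{proof}
The claim is unaffected if we multiply a row of $P$ by a positive number, or row $i$ and column $i$ by the same nonzero number.

In case (E2) we may thus take $P_{12}=-1$ and $P_{21}=1$. Let $\theta$ be the polar angle of $\xi$, and set
\[
\dot\xi_1=-(2+\sin2\theta)\,\xi_2,\qquad\dot\xi_2=(2-\sin2\theta)\,\xi_1 .
\]
Then $1\leq\dot\theta\leq3$ and $\frac{d}{dt}\log|\xi|=-\sin^22\theta$, so every nonzero orbit spirals into $0$.

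In case (E3), read indices modulo 3. After exchanging 2 and 3 if necessary, the ratio $P_{21}P_{32}P_{13}/(P_{12}P_{23}P_{31})$ equals $\beta^3$ with $0<\beta<1$. Sign changes make all six off-diagonal entries negative. Positive scalings can prescribe five of them and preserve the ratio. So we may take $P_{i,i+1}=-1$ and $P_{i+1,i}=-\beta$. Fix $0<\epsilon<(1-\beta)/2$ and put
\[
u_i=\xi_i+\epsilon(\xi_{i+1}-\xi_{i-1}).
\]
This map is the identity plus a skew-symmetric one, so it is invertible.

First, every $\xi\neq0$ has an $i$ with $\xi_iu_{i-1}>0$. To see this, let $m_i=\xi_i\xi_{i-1}$, so that $\xi_iu_{i-1}=m_i-\epsilon m_{i+1}+\epsilon\xi_i^2$. The largest $m_i$ is nonnegative, since $m_1m_2m_3\geq0$. If $\xi_iu_{i-1}\leq0$ for a maximizing $i$, then $m_i=m_{i+1}=\xi_i=0$, so $i+1$ is maximizing too. If no index works, we therefore get $\xi=0$.

Second, consider the polygonal path that starts at $-Pe_1=(0,\beta,1)$ and follows $\xi_iPe_i$ for $i=3,2,1,3,2,1,3$ in turn, each time until $\xi_{i-1}$ has just changed sign. As the overshoots tend to zero, the endpoints of the seven segments tend to
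\[
(-\beta^2,0,1),\quad ae_3,\quad-\beta ae_2,\quad\beta^2ae_1,\quad-\beta^3ae_3,\quad\beta^4ae_2,\quad-\beta^5ae_1,
\]
where $a=1+\beta^3$. On the closed limiting segments $u_{i-1}$ is nonzero, with signs $+,-,+,-,+,-,+$. These are also the signs of $\xi_i$ on the actual segments. Fix small overshoots. Then $\xi_iu_{i-1}>0$ on each closed segment, and every nonzero linear function takes both signs on the path.

Third, the derivatives of $u_{i-1},u_i,u_{i+1}$ in the direction $Pe_i$ are
\[
-(1-\epsilon\beta),\qquad\epsilon(1-\beta),\qquad-(\beta+\epsilon).
\]
The absolute value of the first exceeds the sum of the absolute values of the other two. Let $U$ be the $\ell^p$ norm of $u$. It follows that, given $c>0$, for $p>1$ close enough to 1 the field $\xi_iPe_i$ strictly decreases $U$ wherever $\xi_iu_{i-1}>0$ and $|u_{i-1}|\geq c|u|$. By compactness we can fix $p$ so that some $\xi_iPe_i$ strictly decreases $U$ at each $\xi\neq0$, and $U$ has a negative derivative along each closed segment of the path.

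Round off the corners of the path. This gives a smooth embedded arc whose velocity is a nonnegative combination of the $\xi_iPe_i$ and decreases $U$. A large negative multiple of the arc is a second such arc, disjoint from the first. For large $\Lambda$, all dilations of the two arcs by powers of $\Lambda$ are disjoint. A partition of unity invariant under these dilations gives $F^0=\sum_ic_i(\xi)\,\xi_iPe_i$, with $c_i\geq0$ smooth and $F^0U<0$ away from $0$, that has both arcs as pieces of orbits.
\end{proof}

\subsection{Games that contain an engine}\label{sec:clock}

Suppose that the leading $m$-by-$m$ block $P$ of $B$ is an engine, with $m<d$. Write
\[
B=\begin{pmatrix}P&P_1\\P_2&P_3\end{pmatrix},\qquad S=P_3-P_2P^{-1}P_1 .
\]
In this subsection $z$ stands for $By$. We use the coordinates $\xi=(z_1,\ldots,z_m)$ and $\eta=(y_{m+1},\ldots,y_d)$, and index $\eta$ and $S$ by $m+1,\ldots,d$. Then
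\begin{equation}\label{eq:slow}
z_j=(S\eta)_j+(P_2P^{-1}\xi)_j\qquad(j>m).
\end{equation}
Changing $y_1,\ldots,y_m$ moves only $\xi$. Changing $\eta$ with $y_1,\ldots,y_m$ fixed moves $\xi$ at the velocity $P_1\dot\eta$. The coordinate $q=m+1$ will be the clock. Let $b=P_1e_q$ and $g=(S\eta)_q$.

\begin{proposition}\label{prop:clock}
Suppose that $\det(-B)>0$, no row of $P_2$ is zero, and $e_q$ is cyclic for $S'$. Suppose also that $b\neq0$ in case (E2), and that $B_{1q}B_{q1}>0$ in case (E3). Then $B$ has a stabilizer.
\end{proposition}

The index enters only through the following lemma.

\begin{lemma}\label{lem:Q}
Under these assumptions there is a positive definite quadratic form $Q(\eta)$, with partial derivatives $Q_j$, such that $\nabla Q(\eta)'S\eta<0$ whenever $\eta\neq0$ and either $g=0$ or $Q_j=0$ for all $j>q$.
\end{lemma}

\begin{proof}
We have $\det(-S)=\det(-B)/\det(-P)>0$. So $S'e_q$ is also cyclic for $S'$, and some matrix $S+le_q'S$ is Hurwitz. Let $Q=\eta'M\eta/2$ be a strict quadratic Lyapunov function for it. The bilinear form $L(u,\eta)=-u'MS\eta$ then has $L(\eta,\eta)>0$ for nonzero $\eta$ in the hyperplane $\{g=0\}$.

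The line on which $Q_j=0$ for all $j>q$ is spanned by $v=M^{-1}e_q$, and $L(v,\eta)=-g(\eta)$. In particular $v$ is not in the hyperplane. In a basis made of $v$ and a basis of the hyperplane, the matrix of $L$ is block triangular. The hyperplane block has no real eigenvalue $\leq0$, so its determinant is positive. Since $\det(-MS)>0$, we conclude that $L(v,v)>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clock}]
\emph{Step 1: descent.} For $j>q$ and $\delta>0$, let
\[
G_j=\min\{z_j,\,-Q_j-\delta|\eta|\}^+-\min\{-z_j,\,Q_j-\delta|\eta|\}^+,
\]
where $t^+=\max\{t,0\}$. Let $G$ be the field that changes $y_j$ at the rate $G_j$ for $j>q$, and no other $y_k$. It is Lipschitz and myopic. Its $j$-th component is nonzero exactly when $z_jQ_j<0$ and $|Q_j|>\delta|\eta|$. Moreover
\begin{equation}\label{eq:descent}
|G|\leq C|\eta|,\qquad GQ\leq-\delta|\eta|\,|G| .
\end{equation}
Let $Z$ be the set of $\eta\neq0$ such that $G$ vanishes at $(\xi,\eta)=(0,\eta)$. We fix $\delta$ so small that every $\eta\in Z$ satisfies
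\begin{equation}\label{eq:Z}
|g|>\delta|\eta|,\quad\text{and either } gQ_q<0 \text{ or } |Q_j|>\delta|\eta| \text{ for some } j>q .
\end{equation}
This is possible. Otherwise a limit of unit counterexamples as $\delta\to0$ would have $(S\eta)_jQ_j\geq0$ for all $j\geq q$, and either $g=0$ or $Q_j=0$ for all $j>q$, contrary to Lemma \ref{lem:Q}.

Take $F^0$ and $\Lambda$ from Lemma \ref{lem:engine}, let $F^0$ act on $\xi$ with $\eta$ fixed, and put $F^1=F^0+G$. The form $Q$ never increases along $F^1$. Let $\mathcal O$ be the open set of states from which it eventually decreases. On an $F^1$-trajectory that starts outside $\mathcal O$, the field $G$ vanishes, $\eta$ is constant, and $\xi$ follows $F^0$ to $0$. Therefore
\begin{equation}\label{eq:offZ}
(\xi,\eta)\in\mathcal O\quad\text{for all $\xi$, if $\eta\neq0$ and $\eta\notin Z$.}
\end{equation}

Let $\Sigma=\{1\leq|\eta|\leq\Lambda\}$. For $\sigma=\pm1$, let $Z^\sigma$ be the compact set of $\eta\in Z\cap\Sigma$ with $gQ_q\geq0$ and $\sign g=\sigma$. Choose a sign $s_\sigma$ with $\sigma s_\sigma B_{q1}\geq0$. Let $\xi^\sigma$ be the point of Lemma \ref{lem:engine} on the ray spanned by $s_\sigma Pe_1$, multiplied by a large power of $\Lambda$. No row of $P_2P^{-1}$ is zero. So by \eqref{eq:slow}, for every fixed $\eta\in\Sigma$, each $z_j$ with $j>q$ takes both signs along the $F^0$-orbit of $\xi^\sigma$. With \eqref{eq:Z} this gives
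\[
\{\xi^\sigma\}\times Z^\sigma\subset\mathcal O .
\]
It remains to carry states that are stuck near $\xi=0$ out to $\xi^\sigma$.

\medskip\noindent\emph{Step 2: the clock.} Consider the open cone
\[
\Gamma=\{|g|>\delta|\eta|,\ gz_q>0,\ |\xi|<R|\eta|\}.
\]
Let $D$ be the field that changes only $y_q$, at the rate
\[
D_q=\sign(g)\min\big\{|g|-\delta|\eta|,\ \sign(g)z_q,\ R|\eta|-|\xi|\big\}^+ .
\]
It is Lipschitz, myopic, and nonzero exactly on $\Gamma$. By \eqref{eq:Z}, $\Gamma$ contains $\{0\}\times Z$. At $\xi=ts_\sigma Pe_1$ we have $z_q=g+ts_\sigma B_{q1}$. So for large $R$ the cone also contains $[0,\xi^\sigma]\times Z^\sigma$.

Choose open neighborhoods $X^\sigma$ of the segment $[0,\xi^\sigma]$ and $W^\sigma$ of $Z^\sigma$ such that $X^\sigma\times W^\sigma$ has compact closure in $\Gamma\cap\{\sign g=\sigma\}$, and $\{\xi^\sigma\}\times\overline{W^\sigma}\subset\mathcal O$. Let $\rho$ be a smooth function with values in $[0,1]$ and compact support in $\Gamma$, equal to 1 on both sets $X^\sigma\times W^\sigma$.

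Three small parameters remain: $\epsilon$, $h$ and $\kappa$, chosen in this order. The constants in $O(\cdot)$ depend on none of them.

\medskip\noindent\emph{Step 3: the dynamic.} There are smooth functions $\beta^\sigma_1,\beta^\sigma_2\geq0$, supported in $(2,3)$, such that the solution of
\begin{equation}\label{eq:launch}
\frac{d\xi}{d\theta}=\sigma hb+H^\sigma(\theta,\xi),\qquad H^\sigma=\beta_1^\sigma(\theta)F^0(\xi)+\beta_2^\sigma(\theta)\,\xi_1Pe_1,
\end{equation}
with $\xi=0$ at $\theta=1$ stays in $X^\sigma$ for $1\leq\theta\leq3$ and ends within $\epsilon$ of $\xi^\sigma$.

Indeed, the first term alone leads to $2\sigma hb\neq0$. From there $F^0$ leads, within distance $O(h)$ of $0$, to a point $\bar\xi$ with $\sign\bar\xi_1=s_\sigma$. In case (E2) this follows from Lemma \ref{lem:engine}. In case (E3) we can take $\bar\xi=2\sigma hb$, because $b_1=B_{1q}$ has the sign of $B_{q1}$. The field $\xi_1Pe_1$ keeps $\xi_1$ constant, so it leads straight from $\bar\xi$ to $\bar\xi+\xi^\sigma$. For small $h$ this whole route lies in $X^\sigma$, and $|\bar\xi|<\epsilon/2$. Let the integrals of $\beta_1^\sigma$ and $\beta_2^\sigma$ be the two travel times, and concentrate them on consecutive, sufficiently short intervals just before $\theta=3$.

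Choose smooth functions $\alpha_0,\alpha_1:[0,4]\to[0,1]$, equal to 1 at both endpoints, with
\[
\alpha_0>0\text{ on }[0,1),\qquad\alpha_0=0\text{ on }[1,3],\qquad\alpha_1=0\text{ on }[\tfrac12,3],\qquad\alpha_0=\alpha_1\text{ on }[3,4].
\]
For each $q_0\in\epsilon(\mathbb Z+\frac12)$, put $\theta=\sigma(y_q-q_0)/h$, where $\sigma=\sign g$. On the slab $\supp\rho\cap\{0\leq\theta\leq4\}$ define
\[
F=\kappa D+(1-\rho)F^1+\rho\Big(\alpha_0(\theta)F^0+\alpha_1(\theta)G+\frac{\kappa|D_q|}{h}H^\sigma(\theta,\xi)\Big).
\]
Extend $F$ to the dilations of the slabs by the rule $F(\Lambda y)=\Lambda F(y)$, and put $F=F^1+\kappa D$ everywhere else.

The dilated slabs do not interfere with each other. Only finitely many of the sets $\Lambda^n\supp\rho$ meet $\supp\rho$ or $\{\frac12\leq|\eta|\leq2\Lambda\}$. The sets $\Lambda^n(\mathbb Z+\frac12)$ are disjoint, because $\Lambda$ is a power of 2. So for these finitely many $n$ and for small $h$, the intervals $\Lambda^n[q_0-5h,q_0+5h]$ are pairwise disjoint. The two formulas for $F$ agree on the boundary of a slab. Thus $F$ is well defined, Lipschitz and myopic.

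\medskip\noindent\emph{Step 4: reduction to a claim about $Q$.} Let $r(\xi)$ be the function that Lemma \ref{lem:stabilizer} gives for $F^0$. Outside $\Gamma$ we have $F=F^1$. So there is an $R_1$, independent of the three parameters, such that
\begin{equation}\label{eq:r}
r<R_1|\eta|\text{ on }\Gamma,\qquad\dot r\leq-cr\text{ whenever }r>R_1|\eta| .
\end{equation}
Also $|\dot\eta|\leq C|\eta|$, so $\eta$ neither leaves nor reaches $0$ in finite time.

We claim that on every trajectory with $\eta_0:=\eta(0)\in\Sigma$, the form $Q$ falls to $Q(\eta_0)-c\epsilon$ in finite time, with $\frac12\leq|\eta|\leq2\Lambda$ until then. By rescaling and repeating, the claim gives $|\eta(t)|\leq C|\eta(0)|$ and $\eta(t)\to0$ on every trajectory. Together with \eqref{eq:r}, this is global asymptotic stability.

\medskip\noindent\emph{Step 5: proof of the claim.} The open sets $\{gQ_q<0\}$, $\{\eta\neq0,\ \eta\notin Z\}$ and $W^{+1}\cup W^{-1}$ cover $\Sigma$. Write $\Sigma=K_1\cup K_2\cup K_3$ with compact subsets of these three sets. By \eqref{eq:offZ}, the compact set
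\[
\mathcal K=\big(\{r\leq2\Lambda R_1\}\times K_2\big)\cup\bigcup_\sigma\big(\{\xi^\sigma\}\times\overline{W^\sigma}\big)
\]
lies in $\mathcal O$. Hence there are $\tau,c_0>0$, independent of the three parameters, such that following $F^1$ for time $\tau$ from any point of $\mathcal K$ lowers $Q$ by at least $c_0$.

Let $L_1(t)$ be the distance traveled by $(y_j)_{j>q}$, and $L_2(t)$ the distance traveled by $y_q$. While $\frac12\leq|\eta|\leq2\Lambda$, inequality \eqref{eq:descent} gives
\[
Q-Q(\eta_0)\leq-\tfrac\delta2L_1+C_1L_2
\]
for a fixed $C_1$. Stop as soon as $L_1=(4C_1+2)\epsilon/\delta$ or $L_2=2\epsilon$. Until then $\eta$ travels a distance $O(\epsilon)$.

The stop occurs in finite time. Otherwise the trajectory is bounded by \eqref{eq:r}, and $\eta$ equals a constant $\eta_\infty\neq0$ on its compact invariant limit set. That set misses $\Gamma$, and $G$ vanishes on it. So it is invariant under $F^0$ and contains $(0,\eta_\infty)$. But then $\eta_\infty\in Z$ and $(0,\eta_\infty)\in\Gamma$, a contradiction.

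If $L_1$ causes the stop, then $Q$ has fallen by at least $\epsilon$. Suppose that $L_2$ causes it. The trajectory has then visited $\Gamma$. So for small $\epsilon$ the sign $\sigma$ of $g$ has been constant, and $y_q$ has moved monotonically by $2\epsilon$ in the direction $\sigma$. If $\eta_0\in K_1$, this lowers $Q$ by at least $c\epsilon$. We finish by showing that $\eta_0\in K_2\cup K_3$ is impossible.

For some $q_0$, the variable $\theta$ has run from a negative value to beyond 5. By \eqref{eq:r}, $r\leq2\Lambda R_1$ while $0\leq\theta\leq5$. Also $\dot\theta\leq C\kappa/h$. We first show that, at $\theta=3$ or $\theta=4$, the state is within $O(\epsilon)$ of a point $(\xi,\eta_0)\in\mathcal K$. If $\eta_0\in K_2$, this holds at $\theta=4$.

If $\eta_0\in K_3$, then $\eta$ stays in $W^\sigma$. Between any two moments at which $\theta$ takes values $\theta_1<\theta_2$ in $[0,1]$, the coefficient of $F^0$ is at least $\alpha_0$. Since $r$ is Lipschitz and $F^0r\leq-cr$, the values $r_1,r_2$ of $r$ at these moments satisfy
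\[
r_2\leq r_1\exp\Big(-\frac{ch}{\kappa}\int_{\theta_1}^{\theta_2}\alpha_0\Big)+C\cdot(\text{distance traveled by $\eta$ in between}).
\]
Take $\theta_1=0$. For small $\kappa$ we get $r=O(\epsilon)$ throughout $\frac12\leq\theta\leq1$. There we thus have $\rho=1$ and $\alpha_1=0$, so $y_q$ is the only coordinate of $\eta$ that moves. Now take $\theta_1=1-\zeta$ and $\theta_2=1$, for any $\zeta\in(0,\frac12)$. We get $r_2\leq o(1)+Ch\zeta$ as $\kappa\to0$. So at $\theta=1$ the vector $\xi$ tends to $0$ with $\kappa$, uniformly over trajectories. For $1\leq\theta\leq3$, as long as $\xi\in X^\sigma$, it obeys \eqref{eq:launch}, which does not involve $\kappa$. By continuous dependence, for small $\kappa$ it stays in $X^\sigma$ and is within $2\epsilon$ of $\xi^\sigma$ at $\theta=3$, as required.

In both cases, from that moment until $\theta=5$ we have $\dot y=a(t)F^1+\kappa D$ with $a(t)\geq0$. While $4\leq\theta\leq5$ we have $a(t)=1$, and for small $\kappa$ this lasts longer than $\tau$. The integral of $|\kappa D|$ is at most $2\epsilon$. Apply Gronwall's inequality up to the time when $\int a=\tau$. At that time $Q\leq Q(\eta_0)-c_0+O(\epsilon)$. For small $\epsilon$ this contradicts $|\eta-\eta_0|=O(\epsilon)$.
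\end{proof}

\subsection{Two unused strategies}\label{sec:unused}

Under (T1) and (T3) there is no engine. But \eqref{eq:myopic} lets a player move against her incentive $z_i$, provided that she withdraws probability from an inferior strategy at the same time. We show that two players can jointly replenish such probability as fast as they need it.

Let the randomizing players be $1,\ldots,d$, with $d\geq4$ and one coordinate $y_i$ each. Suppose that players 1 and 2 each have an unused strategy, with coordinates $w_1$ and $w_2$. Let $X$ be the face on which all other $w_s$ vanish. For $i=1,2$ define
\[
m_i=\frac{z_i}{\gamma_i},\qquad Y_i=\frac{\partial}{\partial y_i}+m_i\frac{\partial}{\partial w_i}.
\]
The field $Y_i$ leaves player $i$'s payoff unchanged. Hence the following are moves:
\begin{equation}\label{eq:movelist}
z_iY_i,\quad\pm w_iY_i,\quad-w_i\frac{\partial}{\partial w_i}\quad(i=1,2),\qquad z_j\frac{\partial}{\partial y_j}\quad(j\geq3).
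\end{equation}
Put $a_1=Y_1m_2$ and $a_2=Y_2m_1$. Since $m_i$ does not depend on $(y_i,w_i)$, the Lie brackets are
\begin{equation}\label{eq:brackets}
\begin{aligned}
Y_3&:=[Y_1,Y_2]=a_1\frac{\partial}{\partial w_2}-a_2\frac{\partial}{\partial w_1},\\
Y_4&:=[Y_1,Y_3]=(Y_1a_1)\frac{\partial}{\partial w_2}-2a_1\frac{\partial m_1}{\partial w_2}\,\frac{\partial}{\partial w_1}.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:unused}
Suppose that $\det(-B)>0$, that $e_1$ is cyclic for $B$, and that $e_1$ and $e_2$ are each cyclic for $B'$. Suppose also that $B_{31}B_{42}\neq B_{32}B_{41}$, and that $Y_3$ and $Y_4$ are linearly independent at $\hat x$. Then $\hat x$ is smoothly learnable.
\end{proposition}

We need the oscillation argument of \citet{KJ1987} in a form that applies to Lyapunov functions.

\begin{lemma}\label{lem:bracket}
On an open subset of Euclidean space, let $F$ be a continuous vector field and $\theta$ a coordinate such that $F\theta$ is smooth and nowhere zero. Let $Y,Z$ be smooth fields with $Y\theta=Z\theta=0$. Let $V$ and $\varphi$ be smooth functions, the latter with compact support, such that $(F+\varphi[Y,Z])V<0$. Then there are smooth compactly supported functions $u,v,W$, with $\sup|W|$ as small as we wish, such that $(F+uY+vZ)(V+W)<0$.
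\end{lemma}

\begin{proof}
Multiply $Y$ by $\varphi/(F\theta)$, and multiply $Z$ by a cutoff that equals 1 near $\supp\varphi$. After absorbing a compactly supported multiple of the old $Y$ into $F$, we may assume that $Y$ and $Z$ have compact support and that $(F+(F\theta)[Y,Z])V<0$. For a real parameter $t$ put
\[
E=\sqrt2\,(\cos t\;Y+\sin t\;Z),\qquad V_1=\sqrt2\,(\cos t\;ZV-\sin t\;YV).
\]
Then $\partial_tV_1=-EV$, and the mean of $EV_1$ over $t$ is $[Y,Z]V$. So $V_2=\int_0^t([Y,Z]V-EV_1)$ is periodic in $t$. Now substitute $t=\theta/\delta^2$. The terms of order $1/\delta$ cancel, and
\[
\big(F+\delta^{-1}(F\theta)E\big)(V+\delta V_1+\delta^2V_2)=\big(F+(F\theta)[Y,Z]\big)V+O(\delta).
\]
The error vanishes outside a fixed compact set, so a small $\delta$ will do.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unused}]
\emph{Step 1: an auxiliary system.} Choose $l$ such that $B+e_1l'$ is Hurwitz, and let $B_s=B+se_1l'$. The function $\det(-B_s)$ is affine in $s$, and positive at $s=0$ and $s=1$. So $B_s$ is invertible for all $s\in[0,1]$. Fix $\nu>2\|B\|$ and write $J(y)=\sum_{j\geq3}(By)_j^2$. On $\R^d\times\R^2$ consider
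\begin{equation}\label{eq:aux}
\dot y=B_sy,\qquad\dot w_i=(By)_i\,\dot y_i-\nu w_i+K\min\{w_1^+,w_2^+,J(y)\}\quad(i=1,2),
\end{equation}
where $s=\min\{1,(\mu-1)^+\}$ and $\mu=\min\{w_1,w_2\}/|y|^2$, and where $\dot y=0$ at $y=0$. The field is continuous and invariant under $(y,w)\mapsto(\lambda y,\lambda^2w)$, $\lambda>0$. Solutions are unique: the field is locally Lipschitz for $y\neq0$, the set $y=0$ can be neither reached nor left, and on that set $\dot w=-\nu w$.

We show that for large $K$ every solution with $y\neq0$ tends to $0$. In the next two paragraphs the constants do not depend on $K$.

If $\mu\leq1$ on $[t,t+1]$, then $\dot y=By$ there. As $e_1$ and $e_2$ are cyclic for $B'$, we get
\begin{equation}\label{eq:gain}
w_i(t+1)\geq e^{-\nu}w_i(t)+c|y(t)|^2\qquad(i=1,2).
\end{equation}
Since $\nu>2\|B\|$, iterating \eqref{eq:gain} shows that $\mu$ cannot remain nonpositive forever. While $\mu>0$ we have $\dot w_i\geq-Cw_i$, because $(By)_i\dot y_i$ can be negative only when $|y|^2\leq w_i$. So $\mu$ stays positive, and $\log\mu$ falls at a bounded rate. In each later unit interval, either $\mu\geq1$ at some moment or \eqref{eq:gain} applies. Hence $\mu\geq c$ for all large $t$.

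Next, $\int_t^{t+1}J\geq c|y(t)|^2$ for every measurable choice of $s(\cdot)$ in $[0,1]$. If not, a uniform limit of solutions and a weak limit of the functions $s(\cdot)$ give a nonzero solution with $J\equiv0$ on a unit interval. Along it $y_3,\ldots,y_d$ are constant. Since $(By)_3=(By)_4=0$ and $B_{31}B_{42}\neq B_{32}B_{41}$, so are $y_1$ and $y_2$. This contradicts the invertibility of $B_s$. For large $t$ the minimum in \eqref{eq:aux} is at least $cJ$, and therefore $w_i(t+1)\geq(cK-C)|y(t)|^2$. If $K$ is large, it follows that $\mu\geq2$ and $s=1$ from some time on. Then $y\to0$, and so $w\to0$.

Let $\varrho=(|y|^2+|w|)^{1/2}$. By compactness, every solution from $\varrho=1$ reaches $\varrho<1/2$ within a uniform time, and is uniformly bounded until then. By scaling, $0$ is asymptotically stable. A continuous field that is homogeneous under weighted dilations, and has an asymptotically stable origin, has a homogeneous strict Lyapunov function that is smooth away from the origin \citep[Theorem 2]{Rosier1992}. Taking a power of it, we obtain a positive definite $V$ with $V(\lambda y,\lambda^2w)=\lambda^2V(y,w)$ and $\dot V\leq-c\varrho^2$ along \eqref{eq:aux}.

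\medskip\noindent\emph{Step 2: return to the game.} On $X$ define
\begin{align*}
F&=(z_1+s\,l'y)Y_1+z_2Y_2+\sum_{j\geq3}z_j\frac{\partial}{\partial y_j}-\nu\sum_{i=1,2}w_i\frac{\partial}{\partial w_i},\\
\varphi&=K\min\Big\{w_1,w_2,\sum_{j\geq3}z_j^2\Big\}.
\end{align*}
At each point $F$ is a nonnegative combination of the moves \eqref{eq:movelist}, because $s\,l'y=0$ when $w_1=0$. The field $F+\varphi(\partial/\partial w_1+\partial/\partial w_2)$ differs from \eqref{eq:aux} by $O(\varrho^2)$ in the $y$ components and by $O(\varrho^3)$ in the $w$ components. The corresponding derivatives of $V$ are $O(\varrho)$ and $O(1)$. So this field strictly decreases $V$ on a punctured neighborhood of $\hat x$ in $X$.

Let $\Omega$ be the open part of that neighborhood where $\varphi>0$. The inequality is strict, so we may replace $\varphi$ by a smooth function whose support, relative to the punctured neighborhood, lies in $\Omega$. By \eqref{eq:brackets} and the independence assumption, the field now has the form $F+\varphi_3Y_3+\varphi_4Y_4$, with smooth $\varphi_3,\varphi_4$ supported in $\Omega$.

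Split $\varphi_4$ into pieces, each compactly supported in an open subset of $\Omega$ on which some $z_j$ with $j\geq3$ is nonzero. Take these subsets locally finite in the punctured neighborhood. Remove the pieces one at a time by Lemma \ref{lem:bracket}, with $\theta=y_j$ and $(Y,Z)=(Y_1,Y_3)$. The lemma applies at every stage, because $\dot y_j=z_j$ never changes. This adds multiples of $Y_1$ and $Y_3$. Then remove the whole $Y_3$ term in the same way, with $(Y,Z)=(Y_1,Y_2)$. Keep the successive changes of $V$ so small that the final function $\tilde V$ lies between $V/2$ and $2V$.

We obtain $(F+u_1Y_1+u_2Y_2)\tilde V<0$, where $u_1$ and $u_2$ vanish outside $\Omega$. Since $w_1,w_2>0$ on $\Omega$, at each point one of the moves \eqref{eq:movelist} strictly decreases $\tilde V$. Lemma \ref{lem:moves} completes the proof.
\end{proof}

\subsection{The general case}\label{sec:general}

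We first record what genericity allows us to assume. Fix a support and the vectors $v^k$. For each $\hat x$ with that support, the games in which $\hat x$ is a quasi-strict equilibrium form an open subset of a linear space of codimension $d$. So the pairs of a game and such an equilibrium form a smooth manifold with the same dimension as the space of games, and a null set of pairs projects to a null set of games. It is therefore enough to verify a condition for almost all payoffs with $\hat x$ held fixed.

Adding a multiple of $y_ky_l$ to the payoff of the owner of $k$ changes $B_{kl}$ freely, when $k$ and $l$ have different owners. So we may assume that finitely many given rational functions of these entries are defined and nonzero, provided that none vanishes identically. In particular we assume that all these entries are nonzero.

Let $\hat x$ have index $+1$ and not be a tipping point. If $\hat x$ is pure, Lemma \ref{lem:moves} applies with $X=\{\hat x\}$. Otherwise there are three cases.

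\medskip\noindent\emph{Case 1: some player uses at least three strategies.} Number the players so that $d_1\geq d_2\geq\cdots$. Since $B$ is invertible, $2\leq d_1\leq d/2$. Let coordinates 1 and 2 belong to players 1 and 2. No player owns more than $(d-1)/2$ of the other $d-2$ coordinates. So these can be ordered with neighbors having different owners: list them by owner, largest group first, and fill the odd positions before the even ones.

With $m=2$, the vector $e_q$ is generically cyclic for $S'$. Indeed, this condition is the nonvanishing of a rational function, and it holds when $P_1=0$ and $P_3$ has ones just above the diagonal and zeros elsewhere.

Let $l$ be another coordinate of player 1. Generically $B_{12}B_{2l}\neq B_{l2}B_{21}$. Replacing $v^1$ by $v^1+tv^l$ turns $B_{12}B_{21}$ into
\[
(B_{12}+tB_{l2})(B_{21}+tB_{2l}).
\]
This has two distinct roots, so it is negative on an interval of $t$. Cyclicity, and the nonvanishing of the entries between different owners, are rational conditions in $t$ that hold at $t=0$. They hold for all but finitely many $t$. For a suitable $t$, the block $P$ is therefore an engine of type (E2). Every other coordinate has a different owner from coordinate 1 or from coordinate 2. So no row of $P_2$ is zero, and $b\neq0$. Proposition \ref{prop:clock} and Lemma \ref{lem:stabilizer} apply.

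\medskip\noindent\emph{Case 2: (T1) holds and (T3) fails.} If $B_{ij}B_{ji}<0$ for some pair, that pair is an engine of type (E2). Otherwise $B_{ij}B_{ji}>0$ for all pairs. Choose signs so that $B_{1j}>0$ for all $j\neq1$. As (T3) fails, some $B_{jk}$ is negative. The two cyclic products for the triple $\{1,j,k\}$ are then negative, and generically unequal. So this triple is an engine of type (E3), and $B_{1q}B_{q1}>0$ for every other $q$.

If the engine is all of $B$, use Lemmas \ref{lem:engine} and \ref{lem:stabilizer}. If not, number its coordinates first. As in Case 1, the cyclicity condition holds generically for each of the finitely many possible numberings. Proposition \ref{prop:clock} and Lemma \ref{lem:stabilizer} apply.

\medskip\noindent\emph{Case 3: (T1) and (T3) hold and (T2) fails.} A matrix $B$ of size 2 or 3 with zero diagonal and positive off-diagonal entries has $\det(-B)<0$. So $d\geq4$, and we are in the setting of Section \ref{sec:unused}. The cyclicity conditions of Proposition \ref{prop:unused} hold for a cyclic permutation matrix, and hence generically. The inequality $B_{31}B_{42}\neq B_{32}B_{41}$ is also generic. By \eqref{eq:brackets}, the last condition is that at $\hat x$
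\[
2a_1^2\,\frac{\partial m_1}{\partial w_2}\neq a_2\,Y_1a_1 .
\]
Add $ty_1w_2$ to player 1's payoff. This keeps $\hat x$ a quasi-strict equilibrium and adds $tw_2/\gamma_1$ to $m_1$. At $\hat x$ it raises $\partial m_1/\partial w_2$ by $t$, and it leaves $a_1=B_{21}\neq0$, $a_2$ and $Y_1a_1$ unchanged. So the condition fails for only one $t$, and by Fubini's theorem it is generic. Proposition \ref{prop:unused} applies.

\medskip
In every case $\hat x$ is smoothly learnable. Take disjoint neighborhoods of these finitely many equilibria, each containing no other equilibrium. Join the local dynamics to the dynamic \eqref{eq:bnn} by smooth cutoff functions. Convex combinations preserve (i)--(iii) and strictness, so the result is the single dynamic asserted in Theorem \ref{thm:main}. \qed

\begin{proof}[Proof of Corollary \ref{cor:formats}]
As noted in Case 3, a regular tipping point of index $+1$ has at least four randomizing players. By (T2), at least three of them have only two strategies. This proves the first statement; existence follows because the indices add up to $+1$.

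Now suppose that $N\geq4$ and that three players have two strategies each. Let them and a fourth player play the game of the two couples. Make the fourth player's other strategies strictly dominated, and give each remaining player a strictly dominant strategy. At the coin-tossing equilibrium, $B$ is twice the table in the introduction, with zeros on the diagonal. Its eigenvalues are $10,2,-6,-6$. So this equilibrium is a regular tipping point of index $+1$, and such an equilibrium persists in all nearby games. By Section \ref{sec:tipping} it is not learnable in any of them.
\end{proof}

\end{document}
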